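\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,booktabs,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\bg}{\boldsymbol{g}}
\newcommand{\bw}{\boldsymbol{w}}
\newcommand{\bp}{\boldsymbol{p}}

\begin{document}

\title{Iteration Complexity of Federated Soft Poly-Level Learning from the Sign of One Derivative}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Federated Poly-Level Learning (FPLL), due to Jiao, Yang, and Huang, treats deeply nested optimization problems whose objectives are held by different workers. Its main guarantee is an explicit $\mathcal{O}(1/\epsilon)$ bound on the number of iterations needed to reach an $\epsilon$-Pareto stationary point. Earlier proofs of this bound and of its single-level counterparts start from the descent lemma and then expand a squared norm to cancel the cross terms. This note gives a proof with neither stage. We subtract from the average objective a paraboloid centered at the plain gradient step. One derivative shows that the difference is largest at the current iterate, and comparing its values at two consecutive iterates gives the required decrease directly. The proof invokes no auxiliary result, keeps the original constant and parameter ranges, and does not need bounded iterates.
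\end{abstract}

\begin{IEEEkeywords}
Multi-level Optimization, Federated Learning, Pareto Stationarity, Iteration Complexity.
\end{IEEEkeywords}

\section{Introduction}

\IEEEPARstart{P}{oly-level} learning concerns optimization problems with at least four nested levels, such as those arising in architecture search and robust continual learning. The FPLL method of Jiao, Yang, and Huang \cite{fpll} handles them when the data are spread over $M$ workers. It replaces the lower levels by penalized quadratic cuts, which it refines for $K_1$ iterations. Its search direction is the average gradient plus a correction of relative size $c<1$, which reduces conflict among the workers. The main result \cite[Theorem~1]{fpll} bounds the number of iterations needed to reach an $\epsilon$-Pareto stationary point.

\noindent\textbf{Where the work lies.} The bound rests on one inequality. Once the cuts are fixed, an iteration with step-size $\alpha$ lowers the average objective $F$ by at least $\frac{\alpha}{2}(1-c^2)\|\nabla F\|^2$. The usual derivation has two stages. First, the Lipschitz condition is integrated to give a quadratic upper bound on $F$, known as the descent lemma. Second, the search direction is substituted and a square is expanded, so that the length of the direction and its angle with the gradient cancel. Neither quantity appears in the answer, which raises a question: \textit{Can the decrease be read off from the update without these two stages?}

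It can, if distances are measured from the point that plain gradient descent would reach. An FPLL iteration multiplies the distance to this point by exactly $c$, and $1-c^2$ is the fraction of the squared distance that it removes. The contributions are as follows.

\begin{enumerate}
\item[\textbf{1)}] We prove the iteration complexity of FPLL by checking the sign of one derivative and then counting iterations. The whole argument is the three short steps of Appendix~\ref{app:proof}.
\item[\textbf{2)}] We keep the constant of \cite{fpll} for all $\alpha\le 1/L$ and $0<c<1$, without assuming bounded iterates. We also make explicit the rounding to an integer that is implicit in \cite{fpll}, and show that it cannot be omitted.
\end{enumerate}

The one-step inequality is known, and its earlier proofs are already short. What this note offers is a more direct derivation, not a new rate.

\section{Related Work}

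\subsection{Multi-objective Optimization}
The search direction of FPLL is that of conflict-averse gradient descent (CAGrad), due to Liu \emph{et al.} \cite{cagrad}. The factor $\frac{\alpha}{2}(1-c^2)$ appears in \cite[Theorem~3.2]{cagrad}. That proof and the one in \cite[Appendix~B]{fpll} combine the descent lemma, the polarization identity, and a ball constraint that is tied to the implemented update by Lagrangian duality. Chen \emph{et al.} \cite{raco} obtain the same factor for a clipped variant. They work directly with the normalized correction, as we do, and express the decrease through its angle with the gradient. The use of the average objective to measure progress comes from these works.

\subsection{Inexact Gradient Methods}
With the cuts fixed, FPLL is gradient descent on $F$ with relative error $c$, a classical setting \cite{polyak}. The shortest earlier route that we know is the noiseless case of Ajalloeian and Stich \cite[Lemma~2]{biased}. It gives the same one-step inequality by assuming the quadratic upper bound and expanding the squared norm of the perturbed gradient. Under the Lipschitz assumption of \cite{fpll}, it must be preceded by the descent lemma. Table~\ref{tab:compare} compares the proofs.

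\subsection{Majorization Methods}
It is standard that the quadratic upper bound, after completing the square, is a paraboloid centered at the gradient step \cite{fista}. Beck and Pan \cite{beckpan} study methods that minimize a majorizer only approximately. Bauschke, Bolte, and Teboulle \cite{bbt} emphasize that the descent lemma expresses the convexity of $\frac{L}{2}\|\cdot\|^2-F$. Our auxiliary function is suggested by these ideas, and its maximum property is equivalent to the descent lemma with constant $1/\alpha$. The saving comes from proving that property directly in centered form. It takes only the Cauchy--Schwarz estimate that already occurs inside the usual proof of the descent lemma. The integration, the expansion, and the cancellation are then unnecessary.

\begin{table}[t]
\caption{Ingredients used to obtain the one-step decrease.}
\label{tab:compare}
\centering
\renewcommand\arraystretch{1.15}
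\setlength\tabcolsep{4pt}
\begin{tabular}{l|ccc}
\toprule
Proof & Descent lemma & Polarization or & Duality\\
 & as an input & expanded square & \\
\hline
FPLL \cite{fpll} & \checkmark & \checkmark & \checkmark\\
CAGrad \cite{cagrad} & \checkmark & \checkmark & \checkmark\\
Clipped CAGrad \cite{raco} & \checkmark & \checkmark & \\
Biased gradients \cite{biased} & \checkmark & \checkmark & \\
\hline
\textbf{This note} & & & \\
\bottomrule
\end{tabular}
\end{table}

\section{Federated Soft Poly-level Learning}

We recall the parts of \cite[Algorithm~1]{fpll} on which the theorem depends. The variables of the $n$ levels are stacked as $\bx=[\bx_1;\cdots;\bx_n]\in\mathbb{R}^d$. The norm is Euclidean, $[M]=\{1,\dots,M\}$, and $\Delta$ is the probability simplex in $\mathbb{R}^M$.

\subsection{Relaxation and Refinement}
Worker $j$ holds the penalized objective
\begin{equation}
q_{1,j}(\bx)=f_{1,j}(\bx)+\sum\nolimits_l\lambda_{1,l}\,[\max\{h_l(\bx),0\}]^2 .
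\end{equation}
Here $f_{1,j}$ is its upper-level objective, $\lambda_{1,l}\ge0$, and the quadratic functions $h_l$ describe the current $L$-cuts. The cuts are revised just after $\bx^{t+1}$ is computed, and only if $t<K_1$ and $\tau$ divides $t+1$, where $1\le\tau\le K_1$ are integers. Every step from $\bx^{K_1}$ onward therefore uses the same objectives. Nothing else about the cuts is needed.

From now on $q_{1,j}$ denotes these final objectives. Quantities at an iterate before $\bx^{K_1}$ may be evaluated either with the final cuts or with the cuts then in force. The theorem holds under both conventions.

\subsection{Distributed Multi-gradient Descent}
At iteration $t$, the master collects the local gradients and forms
\begin{equation}
\label{eq:gw}
\bg^t=\frac1M\sum_{j\in[M]}\nabla q_{1,j}(\bx^t),\quad
\bw^t=\sum_{j\in[M]}p_j\nabla q_{1,j}(\bx^t),
\end{equation}
with $\bp\in\Delta$ chosen to minimize $\langle\bw^t,\bg^t\rangle+c\|\bg^t\|\|\bw^t\|$. The search direction is $\bg^t+\bw^t/\phi^*$, where $\phi^*=\|\bw^t\|/(c\|\bg^t\|)$ \cite[Eqs.~(12)--(14)]{fpll}. In other words,
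\begin{equation}
\label{eq:update}
\bx^{t+1}=\bx^t-\alpha\bg^t-c\alpha\|\bg^t\|\frac{\bw^t}{\|\bw^t\|}.
\end{equation}
If $\bg^t$ or $\bw^t$ vanishes, then $\bx^t$ is already Pareto stationary in the sense defined below, and the step may be defined arbitrarily.

\section{Theoretical Analyses}

The definition and the assumptions are those of \cite{fpll}, with the boundedness of the iterates left out.

\begin{definition}
\textbf{(Pareto Stationary Point)} Put
\begin{equation}
G^t=\min_{\bp\in\Delta}\Big\|\sum\nolimits_{j\in[M]}p_j\nabla q_{1,j}(\bx^t)\Big\|^2 .
\end{equation}
The iterate $\bx^t$ is Pareto stationary if $G^t=0$, and $\epsilon$-Pareto stationary if $G^t\le\epsilon$. We write $T(\epsilon)=\min\{t: G^t\le\epsilon\}$.
\end{definition}

\begin{assumption}
\label{as:lower}
\textbf{(Lower Bound)} For each $j\in[M]$, the infimum $q_{1,j}^*$ of $q_{1,j}$ is finite.
\end{assumption}

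\begin{assumption}
\label{as:smooth}
\textbf{(Smoothness)} Each $q_{1,j}$ is differentiable, and $\|\nabla q_{1,j}(\by)-\nabla q_{1,j}(\bx)\|\le L\|\by-\bx\|$ for all $\bx,\by$.
\end{assumption}

\begin{theorem}
\label{thm:main}
\textbf{(Iteration Complexity, \cite[Theorem~1]{fpll})} Suppose that Assumptions~\ref{as:lower} and~\ref{as:smooth} hold. Let $0<\alpha\le1/L$, $0<c<1$, and $\epsilon>0$, and set
\begin{align}
D&=\frac1M\sum_{j\in[M]}\Big(\max_{k\in[K_1]}q_{1,j}(\bx^k)-q_{1,j}^*\Big),\\
B&=\frac{D}{\frac{\alpha}{2}(1-c^2)\epsilon}.
\end{align}
For every positive integer $N\ge B$, one of the $N$ iterates $\bx^{K_1},\dots,\bx^{K_1+N-1}$ is $\epsilon$-Pareto stationary. In particular,
\begin{equation}
\label{eq:bound}
T(\epsilon)\le\max\{\lceil B\rceil,1\}+K_1-1 .
\end{equation}
\end{theorem}

\textit{Proof:} Given in Appendix~\ref{app:proof}.

\underline{\textit{Discussion.}} In \cite{fpll} the bound is written $T(\epsilon)\sim B+K_1-1$. It is obtained by equating an estimate $D/(\frac{\alpha}{2}(1-c^2)N)$ with $\epsilon$ and solving for the number $N$ of iterates. Since $N$ is a positive integer, Eq.~(\ref{eq:bound}) is the precise form of that conclusion. Sec.~\ref{sec:example} shows that the inequality is false without rounding.

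The proof uses the Lipschitz condition only on segments joining consecutive iterates. It therefore also covers the situation discussed in \cite{fpll}, where the iterates stay in a product of balls and smoothness is known only on that convex set. The optimality of $\bp$ is never used, so the bound holds for any choice of $\bp\in\Delta$.

\section{A Worked Example}
\label{sec:example}

This example is not part of the proof. Take $f_{1,j}(\bx)=\frac12\|\bx\|^2$ for all $j$ and zero penalty parameters, so that the lower levels do not affect the iterates. Let $L=\alpha=K_1=\tau=1$, $c=\frac12$, and $\|\bx^0\|=2$. Eq.~(\ref{eq:update}) becomes $\bx^{t+1}=-\frac12\bx^t$, so the iterates are bounded and both assumptions of \cite{fpll} hold. We have
\[
G^0=4,\qquad G^1=1,\qquad G^2=\tfrac14,\qquad D=\tfrac12 .
\]
For $\epsilon=\frac89$ this gives $B=\frac32$ and $T(\epsilon)=2$. Thus Eq.~(\ref{eq:bound}) holds with equality, while $B+K_1-1<T(\epsilon)$.

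\section{Conclusion and Future Work}

An FPLL iteration shrinks the distance to the plain gradient step by the factor $c$. Subtracting a paraboloid centered at that step turns this fact into the iteration complexity of \cite{fpll}, at the cost of one derivative. As in \cite{fpll}, the guarantee concerns the penalized objectives after the cuts are fixed. A bound for cuts that are refined indefinitely would also have to control how much each refinement raises the objective.

\appendices
\section{Detailed Proof of Theorem \ref{thm:main}}
\label{app:proof}

Let $F=\frac1M\sum_{j}(q_{1,j}-q_{1,j}^*)$. Then $F\ge0$, $F(\bx^{K_1})\le D$, and $\nabla F$ is $L$-Lipschitz.

\smallskip
\noindent\textit{1) Two distances.} Fix $t\ge K_1$ with $G^t>\epsilon$. Both $\bg^t=\nabla F(\bx^t)$ and $\bw^t$ are convex combinations of the local gradients, so $\|\bg^t\|^2>\epsilon$ and $\bw^t\ne\boldsymbol{0}$. Put $\bz=\bx^t-\alpha\bg^t$. By Eq.~(\ref{eq:update}),
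\begin{equation}
\label{eq:dist}
\|\bx^t-\bz\|=\alpha\|\bg^t\|,\qquad \|\bx^{t+1}-\bz\|=c\alpha\|\bg^t\| .
\end{equation}

\noindent\textit{2) One derivative.} The function $\Phi(\by)=F(\by)-\frac{1}{2\alpha}\|\by-\bz\|^2$ has gradient $\nabla F(\by)-\nabla F(\bx^t)-\frac1\alpha(\by-\bx^t)$. By the Cauchy--Schwarz inequality and the Lipschitz condition,
\begin{equation}
\langle\nabla\Phi(\by),\by-\bx^t\rangle\le\big(L-\tfrac1\alpha\big)\|\by-\bx^t\|^2\le0 .
\end{equation}
So $\Phi$ is nonincreasing along every ray leaving $\bx^t$, and hence $\Phi(\bx^{t+1})\le\Phi(\bx^t)$. By Eq.~(\ref{eq:dist}), this reads
\begin{equation}
F(\bx^{t+1})-\tfrac{\alpha}{2}c^2\|\bg^t\|^2\le F(\bx^t)-\tfrac{\alpha}{2}\|\bg^t\|^2 .
\end{equation}
The step therefore lowers $F$ by more than $\frac{\alpha}{2}(1-c^2)\epsilon$.

\smallskip
\noindent\textit{3) Counting.} If $G^t>\epsilon$ held for all $t=K_1,\dots,K_1+N-1$, then $N\ge B$ would give
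\begin{equation}
F(\bx^{K_1+N})<D-N\tfrac{\alpha}{2}(1-c^2)\epsilon\le0 ,
\end{equation}
contradicting $F\ge0$. Taking $N=\max\{\lceil B\rceil,1\}$ yields Eq.~(\ref{eq:bound}). \hfill$\blacksquare$

\end{document}
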